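# Swap-Free MAPF Is NP-Complete on Trees with Two One-Way Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvability of multi-agent pathfinding on directed graphs (diMAPF) is NP-complete in general and polynomial on strongly connected digraphs. We determine how many one-way edges, and how many strongly connected components, it takes to make the problem hard. Under the usual rule that agents cannot swap places along an edge, the answer is two in both cases. The problem is then NP-complete on trees in which all but two edges are two-way, and also on digraphs with two strongly connected components. It is polynomial if at most one arc joins different components. These results hold with or without synchronous rotations on longer cycles. If all rotations are allowed, including swaps, the problem is polynomial for every fixed number of components.

## 1 Introduction

In multi-agent pathfinding (MAPF), agents stand on distinct nodes of a graph and have to reach individual goals without colliding. We are concerned with whether this is possible at all. Figure 1 shows a very simple layout. Agents queue in corridor $A$, pass through corridor $M$, and park in corridor $B$. They can move back and forth in each corridor, but the two connections are one-way.

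```
                o
                |   A
                o
                ↓
        o---o---o---o---o        M
                ↓
    o---o---o---o---o---o---o    B
```
*Figure 1: A tree with two one-way edges*

If the two connections were two-way, solvability could be decided in linear time (Auletta et al. 1999). On arbitrary undirected graphs it is polynomial (Kornhauser, Miller, and Spirakis 1984), also when agents may rotate synchronously on a fully occupied cycle (Yu and Rus 2014). Hardness results for undirected trees concern optimal plans rather than the existence of a plan (see Geft 2026).

For directed graphs (diMAPF), Botea, Bonusi, and Surynek (2018) gave a polynomial algorithm for the strongly biconnected case with two empty nodes. Nebel (2020) proved that the general problem is NP-hard. Nebel (2023) then placed it in NP by proving the small solution hypothesis. That proof builds on the fact that moves in a strongly connected digraph can be undone, also noted by Ardizzoni et al. (2022). On such digraphs the problem is polynomial (Nebel 2024).

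These results leave a wide gap. The algorithms require that no move is irreversible, whereas Nebel's hardness proof uses acyclic graphs, where every move is. One might hope that a map with only a few irreversible connections behaves like a strongly connected one.

The closest earlier result comes from sorting with networks of stacks (Knuth 1968; Even and Itai 1971; Tarjan 1972). Sorting with four parallel stacks is NP-complete, through its correspondence with coloring circle graphs (Unger 1988). Reading each stack as a dead-end corridor gives hard diMAPF instances with eight one-way edges and six strongly connected components. The difficulty there is the choice among parallel routes, which a tree does not offer.

We locate both thresholds exactly. If agents cannot swap places along an edge, diMAPF is NP-complete on trees of the shape shown in Figure 1. Under the same rule, it is NP-complete with only two strongly connected components, where the number of arcs between them is unrestricted. With a single arc between components, it is polynomial in all the movement models we consider. Finally, if all rotations including swaps are allowed, it is polynomial for any fixed number of components.

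The main construction rests on a counting argument. When $M$ is full, agents that arrived recently must be near its middle, and so must agents that leave soon. We arrange these demands so that they fix every agent's distance from the middle. Only the choice of side remains, so the corridor stores a binary word. Successive generations of agents pass this word on and perform a nondeterministic computation on it.

Section 2 fixes terminology. Sections 3, 4, and 5 treat one irreversible arc, two one-way edges, and two components. Section 6 deals with swaps and states the resulting classification, and Section 7 discusses what remains open.

## 2 Notation and Terminology

### 2.1 Graph Theory

Digraphs are finite and have no loops or parallel arcs. The *underlying graph* $\mathcal G(D)$ of a digraph $D$ is obtained by forgetting directions. An edge of $\mathcal G(D)$ is *two-way* if $D$ has both corresponding arcs, and *one-way* otherwise. We call $D$ a *tree* if $\mathcal G(D)$ is one.

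A *component* always means a strongly connected component. An arc between different components is *irreversible*. Every irreversible arc is a one-way edge. A *corridor* is a component whose underlying graph is a path, so all its edges are two-way.

### 2.2 Multi-Agent Pathfinding

A *state* is an injective map from a set of agents to the nodes. Unoccupied nodes are *blanks*. We write $S-X$ for the state $S$ with the agents of $X$ deleted.

A *simple move* takes one agent along an arc to a blank. A *rotation* advances all agents on a fully occupied directed cycle by one step. A rotation on two nodes is a *swap*. We consider three movement models:

1. simple moves only;
2. simple moves and rotations on at least three nodes;
3. simple moves and all rotations.

The first two are *swap-free*. An instance $\langle D,R,I,T\rangle$ consists of a digraph, a set of agents, an initial state, and a goal state. The diMAPF problem asks whether some sequence of moves, a *plan*, transforms $I$ into $T$.

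An agent whose start and goal lie in the same component is a *resident*. It never leaves that component in a plan. All other agents are *travelers*. A move along an irreversible arc is a *crossing*. Once the sequence of crossings is fixed, moves inside different components do not interact, so a plan can be assembled component by component.

We need three standard facts.

**Proposition 1.** *Let $C$ be strongly connected. In each movement model, the following hold.*

*(a) Reachability between states on $C$ is an equivalence relation, written $\sim$. Moving one agent to an adjacent blank of $\mathcal G(C)$ yields an equivalent state, whatever the direction of the arc.*

*(b) If $S\sim S'$, then $S-X\sim S'-X$.*

*(c) Let $K$ be a connected set of nodes of $\mathcal G(C)$ that holds $j$ agents. For every $j$-element subset of $K$, there is an equivalent state in which these agents occupy that subset, in some order, and all other agents are where they were.*

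*Proof.* (a) A simple move can be undone (Nebel 2023, Proposition 3), and a rotation is undone by repeating it. A step against an arc is the undoing of a step along it.

(b) Omit the moves of the deleted agents. A rotation that has lost an agent can be carried out by simple moves, starting behind a blank.

(c) Take a leaf of a spanning tree of $K$. If it has to be filled, bring in the nearest agent. If it has to be emptied, shift agents toward the nearest blank. Then remove the leaf and continue by induction. ∎

We say that an agent *can reach* a node from $S$ if it stands on that node in some state equivalent to $S$. The following results are used as black boxes.

**Theorem 2** (Nebel 2023; 2024). *With or without rotations, diMAPF is in NP, and it is decidable in polynomial time on strongly connected digraphs.*

## 3 DiMAPF With One Irreversible Arc

Suppose that agents leave a component one after another through a single node $u$. Each departure makes room and may allow further agents to reach $u$. We show that only the number of departures matters, which turns the problem into a matching problem.

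Throughout this section, $C$ is strongly connected and the movement model is any of the three. The *pieces at* a node $p$ are the connected parts of $\mathcal G(C)-p$.

We first need to test whether one agent can reach a given node. For simple moves, this is the robot motion problem of Papadimitriou et al. (1994), solved on strongly connected digraphs by Wu and Grumbach (2010). We include a proof that also covers rotations.

**Lemma 3.** *Given a state $S$ on $C$, an agent $x$, and a node $u$, one can decide in polynomial time whether $x$ can reach $u$.*

*Proof.* A state *exhibits* the triple $(p,K,j)$ if $x$ is on $p$ and the piece $K$ at $p$ holds $j$ agents. We list all triples exhibited by states equivalent to $S$. Start with those of $S$, and apply the following rule until nothing changes. If $(p,K,j)$ is listed, and some placement of $j$ agents in $K$ permits a move taking $x$ to a node $p'\in K$, list all triples of the resulting state.

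These triples depend only on the placement in $K$. Indeed, let $K_0$ be the piece at $p'$ that contains $p$. Every other piece at $p'$ lies inside $K$, and the count for $K_0$ follows from the total number of agents. The rule is therefore sound by Proposition 1(c). It finds all triples because a move that does not involve $x$ changes none of them.

It remains to evaluate the rule for an arc $(p,p')$. A simple move requires that $p'$ is blank. A cycle through this arc has all its other nodes in $K\cap K_0$. Let $\ell$ be the length of a shortest cycle through the arc on which rotation is allowed, if there is one. A rotation can be arranged exactly when $p'$ is occupied and $K\cap K_0$ holds at least $\ell-2$ agents. So, to find the possible counts of a piece $K'$ at $p'$, it suffices to enumerate the numbers of agents on $p'$, in $K\cap K_0$, in $K\cap K'$, and in the rest of $K$.

There are polynomially many triples. The agent $x$ can reach $u$ if and only if it starts there or a triple with first entry $u$ is listed. ∎

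Call two states *$x$-equivalent* if they become equivalent after renaming agents other than $x$. If $x$ is not on $u$, the *$u$-piece* of a state is the piece at the node of $x$ that contains $u$.

**Lemma 4.** *Let $S$ and $S'$ be $x$-equivalent states from which $x$ cannot reach $u$. Then both $u$-pieces hold agents. For any agents $y$ and $y'$ in the respective $u$-pieces, $S-\{y\}$ and $S'-\{y'\}$ are $x$-equivalent.*

*Proof.* If a $u$-piece were empty, $x$ could walk through it to $u$.

For $S'=S$, the second claim follows from Proposition 1(c). Hence it suffices to consider a single move from $S$ to $S'$ and to find one agent $z$ that is in the $u$-piece both before and after it. Proposition 1(b) then gives $S-\{z\}\sim S'-\{z\}$.

If $x$ does not move, any agent in the $u$-piece will do. Suppose that $x$ moves from $p$ to $p'$. Let $K^*$ be the connected part of $\mathcal G(C)-\{p,p'\}$ that contains $u$. The move does not change which nodes of $K^*$ are occupied. Since $K^*$ is adjacent to $p$ or $p'$, and $x$ cannot reach $u$, some agent $z$ is in $K^*$ before the move.

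The set $K^*$ is contained in both $u$-pieces. After the move, $z$ is on its old node or on an adjacent node other than $p'$. So it is still in the $u$-piece. ∎

A sequence $x_1,\dots,x_t$ of distinct agents is an *exit sequence* for $(S,u)$ if each $x_i$ can reach $u$ from $S-\{x_1,\dots,x_{i-1}\}$.

**Lemma 5.** *Given $S$ and $u$, one can compute in polynomial time a number $r(x)$ for every agent $x$ such that distinct agents $x_1,\dots,x_t$ form an exit sequence if and only if $r(x_i)\le i-1$ for all $i$.*

*Proof.* Fix $x$. As long as $x$ cannot reach $u$, bring an agent of the $u$-piece to $u$ and delete it. Let $r(x)$ be the number of deletions made. By Lemma 3, it can be computed in polynomial time.

Consider any exit sequence that avoids $x$. By Lemma 4, Proposition 1(b), and induction, its state after $i\le r(x)$ deletions is $x$-equivalent to the state after $i$ deletions in the procedure above. So $x$ cannot reach $u$ after fewer than $r(x)$ deletions, and it can after exactly $r(x)$. By Proposition 1(b), it still can after further deletions. The claim follows by induction on $t$. ∎

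**Theorem 6.** *In all three movement models, diMAPF is decidable in polynomial time on digraphs with at most one irreversible arc.*

*Proof.* If there are no travelers, apply Theorem 2 to each component. Otherwise there must be an irreversible arc $(u,v)$, from a component $A$ to a component $B$, and every traveler must start in $A$ and end in $B$. If this fails, the instance is unsolvable. All further components are handled by Theorem 2.

Let $X$ be the set of travelers and $m=|X|$. Write $I_A,T_A,I_B,T_B$ for the parts of $I$ and $T$ in the two components. We claim that a plan on $A$ and $B$ exists if and only if

1. $I_A-X\sim T_A$ and $I_B\sim T_B-X$, and
2. some ordering $x_1,\dots,x_m$ of $X$ is an exit sequence for $(I_A,u)$, while its reverse is an exit sequence for $(T_B,v)$.

Suppose that the travelers cross in the order $x_1,\dots,x_m$ in some plan. By Proposition 1(b), the state of $A$ after $i$ crossings is equivalent to $I_A-\{x_1,\dots,x_i\}$. Arguing backward from the goal, the state of $B$ is equivalent to $T_B-\{x_{i+1},\dots,x_m\}$. This gives both conditions.

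Conversely, if the conditions hold, we can maintain these two equivalences. Before crossing $i$, bring $x_i$ to $u$. Choose a state $S\sim T_B-\{x_{i+1},\dots,x_m\}$ with $x_i$ on $v$. Move the agents in $B$ to $S-\{x_i\}$, and let $x_i$ cross. After the last crossing, both components can be brought to their goal states.

Condition 1 is tested by Theorem 2. Let $r_A$ and $r_B$ be the numbers given by Lemma 5 for $(I_A,u)$ and $(T_B,v)$. Condition 2 asks for a bijection $i\colon X\to\{1,\dots,m\}$ with
$$r_A(x)+1\le i(x)\le m-r_B(x).$$
This is a bipartite matching problem. ∎

## 4 DiMAPF With Two One-Way Edges

With a second irreversible arc, one component can be filled and emptied repeatedly. We now show that it can then carry out a computation. In this section and the next, the movement model is swap-free. Our digraphs have no directed cycles on three or more nodes, so the two swap-free models coincide on them.

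### 4.1 Corridors

Two agents keep their left-to-right order for as long as both are in a corridor. Conversely, two states on a corridor with the same order are equivalent, by Proposition 1(c). Hence an agent can reach a node $v$ exactly when the agents on each side of it fit on the corresponding side of $v$.

Consider a corridor with nodes $-c,\dots,c$. A state is *packed* if $0$ is its only blank. The *level* of an agent in such a state is its distance from $0$.

**Lemma 7.** *In a packed state, distinct agents $x_1,\dots,x_t$ form an exit sequence for node $0$ if and only if each $x_i$ has level at most $i$.*

*Proof.* By symmetry, let $x_i$ be on $-\ell$ with $\ell>0$. It has $c+\ell-1$ agents on its right and fewer than $c$ on its left. It can reach $0$ exactly when at least $\ell-1$ of those on its right are gone. This requires $\ell\le i$.

Conversely, if all the inequalities hold, then $x_1,\dots,x_{\ell-1}$ have levels below $\ell$. They are thus on the right of $x_i$, and they leave before it. ∎

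Reversing time gives the corresponding statement for entering. From a packed state with $x_1,\dots,x_t$ deleted, the packed state can be restored by letting these agents enter at $0$ in the order $x_t,\dots,x_1$ if and only if each $x_i$ has level at most $i$.

### 4.2 Word Programs

A *word program* acts on words of a given length over $\{+1,-1\}$. It is a list of instructions of two kinds.

- $\mathrm{must}(w)$ fails if the letters in positions $w$ and $w+1$ are equal. Otherwise it exchanges them.
- $\mathrm{may}(w)$ either exchanges these two letters or does nothing.

A *run* is a choice of an initial word, and of an outcome for every may instruction, such that no instruction fails. The word length is given in unary.

**Lemma 8.** *Deciding whether a word program has a run is NP-hard.*

*Proof.* We reduce from monotone not-all-equal 3SAT (Schaefer 1978). Given $m$ triples of variables, it asks for an assignment of values $\pm1$ under which no triple is constant.

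A *block* of weight $j\ge1$ and value $x$ is the letter $-x$ followed by $j+1$ copies of $x$. Its letters sum to $jx$. We use the following subprograms.

*Testing.* Executing $\mathrm{must}(w)$ twice succeeds exactly when the two letters differ. It leaves the word unchanged.

*Mixing an interval.* For an interval of length $\ell$, perform $\ell$ left-to-right sweeps of may instructions. As in bubble sort, the possible outcomes are exactly the rearrangements of the letters in the interval.

*Checking an interval.* Carry its first letter to the end by must instructions, and then carry it back. This succeeds exactly when the first letter differs from all the others, that is, when the interval holds a block. It leaves the word unchanged.

*Comparing adjacent blocks.* Test the two letters at their boundary. If the values are $x$ and $y$, these letters are $x$ and $-y$. So the test succeeds exactly when $x=y$.

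*Exchanging adjacent blocks.* Let the blocks have weights $i\ne j$ and values $x,y$, in this order. Mix their union. Then check the first $j+2$ positions and the last $i+2$ positions. If both checks succeed, we have a block of weight $j$ and some value $y'$, followed by a block of weight $i$ and some value $x'$. Mixing preserves the sum, so
$$i(x-x')=j(y'-y).$$
Both differences lie in $\{0,\pm2\}$ and $i\ne j$, so $x'=x$ and $y'=y$. Thus the subprogram can succeed, and whenever it does, it has exchanged the blocks and kept their values.

*Verifying a triple.* Mix three consecutive blocks, and test four disjoint pairs of adjacent positions among them. This can succeed exactly when each letter occurs at least four times. If all three values equal $x$, the letter $-x$ occurs only three times. Otherwise each letter occurs at least four times, since a block contributes at least two copies of its value and one copy of the opposite letter.

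Now give each of the $3m$ variable occurrences its own block. Use the weights $1,\dots,3m$, and make the three blocks of each triple consecutive. The program first checks all blocks. Next, for every two occurrences of the same variable, it makes their blocks adjacent by exchanges, compares them, and moves them back. Finally, it verifies each triple.

The program has polynomial size. It has a run exactly when the block values can be chosen consistently with no constant triple. ∎

### 4.3 Simulating a Program

Fix a word program with $h$ instructions, and number the positions of its word $2,\dots,c$. We construct a diMAPF instance on a tree as in Figure 1.

The travelers form *generations* $G_0,\dots,G_{h+1}$ of $c$ agents each, together with *probes* $z_0,\dots,z_h$. Write $G_t=\{g^t_1,\dots,g^t_c\}$, and let $N$ be the number of travelers. We will force them to enter $M$ in the order
$$G_0,\ G_1,\ z_0,\ G_2,\ z_1,\ \dots,\ G_{h+1},\ z_h \tag{1}$$
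and to leave it in the order
$$z_0,\ G_0,\ z_1,\ G_1,\ \dots,\ z_h,\ G_h,\ G_{h+1}. \tag{2}$$

Generation $G_t$ enters in the order $g^t_c,\dots,g^t_1$. It leaves in the order $g^t_1,\dots,g^t_c$, with one modification when $1\le t\le h$:

- if instruction $t$ is $\mathrm{must}(w)$, then $g^t_w$ and $g^t_{w+1}$ leave in the opposite order;
- if it is $\mathrm{may}(w)$, they may leave in either order.

The permitted departure orders are thus described by a list of *groups* of one or two agents, with free order inside each group.

The digraph consists of three corridors.

- $A$ has $N$ nodes and is initially filled with the travelers. Read from one end, they stand in the order (1). An arc leads from this end to node $0$ of $M$.
- $M$ has nodes $-c,\dots,c$. It is empty in the initial state and in the goal state. An arc leads from its node $0$ to node $0$ of $B$.
- $B$ has nodes $-N,\dots,N$. Consider a group that is followed by exactly $i-1$ travelers in (2). One member has the goal $i$ in $B$, and the second member, if any, has the goal $-i$. Every remaining node of $B$ other than $0$ is the start and goal of a resident.

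Corridor $A$ enforces (1). The goal state of $B$ is packed. By the reversed form of Lemma 7, it can be produced exactly when, for all $i$, the $i$-th last traveler to enter has a goal of level at most $i$. For a group at level $i$, exactly $i-1$ travelers have smaller levels, so they must be the last $i-1$ to enter. Hence $B$ accepts exactly the permitted departure orders.

The instance is therefore solvable if and only if $M$ can receive the travelers in the order (1) and release them in a permitted order.

The *arrival rank* of $g^t_w$ is $w$, so this agent is the $w$-th last of its generation to enter. Its *departure rank* is its position in the order in which its generation leaves.

Consider a plan at the moment when $z_t$ enters $M$. All of $G_t\cup G_{t+1}$ have entered, and none of them has left. These $2c$ agents thus form a packed state, which we call *snapshot $t$*.

**Lemma 9.** *In snapshot $t$ of any plan, the level of each agent of $G_t$ equals its departure rank, and the level of each agent of $G_{t+1}$ equals its arrival rank.*

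*Proof.* Consider an agent on $-\ell$ with $\ell>0$. The other side is symmetric. In the snapshot, it has $c+\ell-1$ agents on its right. When it enters $M$ and when it leaves $M$, it stands on $0$. At both moments, at least $\ell-1$ of those agents must be absent.

If the agent belongs to $G_t$ and has departure rank $i$, only $i-1$ agents of the snapshot are absent when it leaves. If it belongs to $G_{t+1}$ and has arrival rank $i$, only $i-1$ are absent when it enters. In both cases, $\ell\le i$.

The $2c$ levels sum to $2(1+\dots+c)$, and so do the $2c$ ranks. Every inequality is therefore an equality. ∎

So each level holds one agent of each of the two generations, and they stand on opposite sides. This is how a word is handed from one generation to the next.

**Lemma 10.** *The instance is solvable if and only if the program has a run.*

*Proof.* Suppose that there is a plan. For $0\le t\le h$, define a word $s^t=s^t_2\cdots s^t_c$ by requiring that, in snapshot $t$,
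$$g^{t+1}_w\ \text{ is on node }\ (-1)^t s^t_w\,w. \tag{3}$$
By Lemma 9, in the same snapshot,
$$\text{the agent of }G_t\text{ with departure rank }w\ \text{ is on node }\ (-1)^{t-1}s^t_w\,w. \tag{4}$$

Let $1\le t\le h$. Generation $G_t$ appears in snapshots $t-1$ and $t$, with the same left-to-right order. No instruction involves position $1$, so $g^t_1$ has level $1$ in both. Any other member of $G_t$ is on the negative side exactly when it is to the left of $g^t_1$. It is therefore on the same side in both snapshots.

Compare (3) for $t-1$ with (4) for $t$. If arrival and departure ranks agree throughout $G_t$, then $s^t=s^{t-1}$, and instruction $t$ is a may instruction. Otherwise $g^t_w$ and $g^t_{w+1}$ have exchanged ranks, where $w$ is the position named by instruction $t$. Then $s^t$ is $s^{t-1}$ with letters $w$ and $w+1$ exchanged. The two agents have also exchanged levels while keeping their left-to-right order, so they are on opposite sides. Hence the two letters differ. In all cases instruction $t$ has been obeyed, and $s^0,\dots,s^h$ is a run.

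Conversely, let $s^0,\dots,s^h$ be a run. Exchange the departure ranks of the two agents concerned by instruction $t$ exactly when $s^t\ne s^{t-1}$. This gives a permitted departure order. Define snapshot $t$ by (3) and (4), with $g^{t+1}_1$ on $1$ and $g^t_1$ on $-1$.

For $1\le t\le h$, generation $G_t$ has the same left-to-right order in snapshots $t-1$ and $t$. Indeed, each member other than $g^t_1$ keeps its side of $g^t_1$. Levels change only when two members on opposite sides exchange consecutive levels, and this does not affect the order on either side.

We can now operate $M$ as follows. First, $G_0$ and $G_1$ enter and form snapshot $0$. The reversed form of Lemma 7 permits this, since $g^1_w$ has level $w$ and every level is at most $c$. Whenever snapshot $t$ has been formed, $z_t$ enters and leaves at once. Then $G_t$ leaves in order of departure rank, by Lemma 7.

If $t<h$, the remaining generation $G_{t+1}$ already has the order required in snapshot $t+1$. Move it to its nodes in that snapshot, and let $G_{t+2}$ enter by the reversed form of Lemma 7. If $t=h$, only $c$ agents remain, and they can leave in any order. ∎

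The construction has polynomial size. Combining Lemmas 8 and 10 with Theorem 2 gives our main result.

**Theorem 11.** *In both swap-free models, diMAPF is NP-complete on trees with five leaves and exactly two one-way edges.*

## 5 DiMAPF With Two Components

The trees of Section 4 have three components. With only two, one component only loses agents and the other only gains them, so the generations of Section 4 are not available. Instead, we use many arcs between two corridors to impose counting conditions on the order of crossing.

Suppose that $k$ travelers are given in two linear orders, the *$A$-order* and the *$B$-order*. A *door* for a traveler $x$ consists of an $A$-condition and a $B$-condition. Each names a side, left or right, and a number $d\in\{0,\dots,k\}$.

- The $A$-condition requires that at least $d$ travelers on that side of $x$ in the $A$-order cross *before* $x$.
- The $B$-condition requires that at least $d$ travelers on that side of $x$ in the $B$-order cross *after* $x$.

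A crossing order is *valid* if every traveler has a door whose two conditions hold.

**Lemma 12.** *Given the two orders and the doors, one can construct in polynomial time a diMAPF instance whose components are two corridors and which is solvable without swaps if and only if a valid crossing order exists.*

*Proof.* Let $A$ and $B$ be corridors with nodes $0,\dots,(k+1)(2k+1)$. The $i$-th traveler of the $A$-order starts on node $i(2k+1)$ of $A$. The $i$-th traveler of the $B$-order has its goal on node $i(2k+1)$ of $B$. Every other node is the start and goal of a resident.

Since $A$ is initially full, a traveler can get $d$ steps to one side of its start exactly when at least $d$ travelers on that side have left. Since $B$ is finally full, the same holds in reverse time for its goal. For each door of $x$, add an arc from the node of $A$ at the stated offset from the start of $x$ to the node of $B$ at the stated offset from its goal.

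A traveler in $A$ stays within distance $k$ of its start, so it can use only its own doors. Thus every plan has a valid crossing order. Conversely, a valid order can be carried out by always keeping the agents in $B$ in the order of their goals. The residents keep their order and can return to their nodes at the end. ∎

**Theorem 13.** *In both swap-free models, diMAPF is NP-complete on digraphs with two components, even if both are corridors.*

*Proof.* We reduce from Exact Cover by 3-Sets (Garey and Johnson 1979). Given triples $C_1,\dots,C_m$ whose union is $\{1,\dots,3q\}$, it asks whether some of them partition this set. Put
$$g=mq+6q,\qquad \mu=4g(m+4),\qquad N=3m\mu,\qquad \theta=3q\mu.$$

For each triple and each of its elements, create $\mu$ *cargo agents*, giving $N$ in total. The $A$-order sorts them by triple, and the $B$-order sorts them by element. Each has one door with both numbers equal to $0$. Let $N_e$ be the number of cargo agents of the elements $1,\dots,e$.

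There are $g$ further travelers, called *inspectors*.

- For $1\le i\le m$ and $0\le j<q$, there is a *triple inspector* $(i,j)$. In the $A$-order, the cargo on its left is exactly that of $C_1,\dots,C_i$. In the $B$-order, all cargo is on its left. It has two doors, with the $A$-conditions $(\text{left},\,3\mu(j+1))$ and $(\text{right},\,\theta-3\mu j)$. Both have the $B$-condition $(\text{left},\,N-\theta)$.
- For each element $e$, there are two *element inspectors*. In the $A$-order, all cargo is on their left. In the $B$-order, the cargo on their left is exactly that of the elements $1,\dots,e$. Each has one door, with the $A$-condition $(\text{left},\,\theta)$. Their $B$-conditions are $(\text{left},\,N_e-e\mu)$ and $(\text{right},\,N-N_e-\theta+e\mu)$, respectively.

All these numbers lie between $0$ and $N$, because every element occurs in some triple.

For a crossing order, call the first $\theta$ cargo agents *early*. Let $\alpha_i$ count the early agents of $C_1,\dots,C_i$, and let $\beta_e$ count those of the elements $1,\dots,e$. In particular, $\alpha_0=\beta_0=0$.

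Suppose that there is an exact cover. Let its cargo cross first, then the inspectors, and then the remaining cargo. Every $\alpha_i$ is a multiple of $3\mu$, so each triple inspector can use one of its doors. Also $\beta_e=e\mu$, so the element inspectors can use theirs.

Conversely, take a valid order. By its $B$-condition, a triple inspector is preceded by at most $\theta+g$ cargo agents. Thus at most $2g$ of the travelers preceding it are not early cargo. Its $A$-conditions give
$$\alpha_i\ge 3\mu(j+1)-2g\qquad\text{or}\qquad \alpha_i\le 3\mu j+2g.$$
This holds for all $j$, so $\alpha_i$ is within $2g$ of a multiple of $3\mu$. The number $\alpha_i-\alpha_{i-1}$ of early agents of $C_i$ is therefore at most $4g$ or at least $3\mu-4g$. In the latter case, call $C_i$ *chosen*.

An element inspector is preceded by at least $\theta-g$ cargo agents. Thus at most $2g$ of the travelers following it are inspectors or early cargo. The two $B$-conditions for $e$ give $|\beta_e-e\mu|\le2g$. So each element has between $\mu-4g$ and $\mu+4g$ early agents.

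An element in no chosen triple would have at most $4gm<\mu-4g$ early agents. An element in two chosen triples would have at least $2\mu-8g>\mu+4g$. Hence the chosen triples form an exact cover. Lemma 12 and Theorem 2 complete the proof. ∎

## 6 DiMAPF With Swaps

Both reductions rely on agents being unable to pass each other in a corridor. In the third movement model, a component restricts through traffic only by its capacity. Here a single node counts as a directed cycle.

**Lemma 14.** *Let $C$ be strongly connected, and allow all rotations.*

*(a) From every state, every agent can reach every node.*

*(b) If $C$ is a directed cycle, two states of the same agents are equivalent if and only if they have the same cyclic order.*

*(c) Otherwise, any two states of the same agents are equivalent, provided there is a blank.*

*Proof.* By Proposition 1(b), the contents of any directed cycle can be shifted by one step, whether or not it is full. Since every arc lies on a cycle, (a) follows. For (b), moves preserve the cyclic order, and the gaps between agents and the position of any one agent can be adjusted freely.

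For (c), we may assume that there is exactly one blank, by adding dummy agents and applying Proposition 1(b). By Proposition 1(c), it suffices to exchange two arbitrary agents $x$ and $y$.

Since $C$ is not a directed cycle, it has a directed cycle $Z$ that misses some node. The shifts generate a 2-transitive group on the nodes. This is Lemma 10 of Nebel (2023), except when $C$ is a cycle with some reverse arcs added, where the shifts generate the full symmetric group. So we can bring both $x$ and $y$ onto $Z$.

Next, bring the blank to a node $w$ outside $Z$ that is adjacent in $\mathcal G(C)$ to a node $z$ of $Z$. If the blank is outside $Z$, this can be done without changing $Z$. If it is on $Z$, shift it to such a node $z$ and move in the agent from $w$.

Two operations are now available. The first rotates $Z$. The second moves the agent on $z$ to $w$, advances the other agents of $Z$ cyclically on the nodes of $Z-z$, and moves the agent back. These permutations differ by a transposition of consecutive nodes, so they generate all permutations of $Z$. Exchange $x$ and $y$, and undo the preparatory moves with their roles exchanged. ∎

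**Theorem 15.** *If all rotations including swaps are allowed, diMAPF on digraphs with $n$ nodes and $c$ components is decidable in time $n^{O(c^2)}$.*

*Proof.* Two conditions are necessary.

1. In each component, the initial state and the goal state become equivalent when all travelers are deleted.
2. The agents can be taken to their goal components by a sequence of crossings, ignoring positions inside components, such that no component ever holds more agents than it has nodes.

Condition 1 is necessary by Proposition 1(b), and it is tested by Theorem 2. For condition 2, it is enough to record the number of agents for each pair of current component and goal component. There are at most $(n+1)^{c^2}$ such records, so graph search decides the condition.

Suppose that both hold, and fix a sequence as in condition 2. We realize it in each component. A component without crossings is handled by condition 1. Elsewhere, every exit is possible by Lemma 14(a), and every entry is possible because a blank can be brought to the entry node. It remains to arrive at the goal state.

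If the component is a directed cycle, its initial and final cyclic orders agree on the residents. Extend both to one cyclic order on all agents that visit it. By Lemma 14(a) and (b), each entering agent can be inserted at its place in this order. The final state is then equivalent to the goal state.

In any other component, Lemma 14(c) finishes the task if the last crossing is an exit. If it is the entry of an agent $x$, choose a state $S$ equivalent to the goal state with $x$ on the entry node. By Lemma 14(c), we can form $S-\{x\}$ before $x$ enters. ∎

At most $2r$ components are incident with $r$ irreversible arcs, and all other components can be treated separately. Together with Theorems 2, 6, 11, and 13, this gives the following classification.

**Corollary 16.** *Let $r\ge0$ and $c\ge1$ be fixed. The complexity of diMAPF is as follows.*

| Digraphs with at most | Swap-free models | All rotations allowed |
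|---|---|---|
| $r$ one-way edges | in P for $r\le1$, NP-complete for $r\ge2$ | in P |
| $r$ irreversible arcs | in P for $r\le1$, NP-complete for $r\ge2$ | in P |
| $c$ components | in P for $c=1$, NP-complete for $c\ge2$ | in P |

## 7 Conclusion and Outlook

In the swap-free models, the tractability of diMAPF on strongly connected digraphs survives one irreversible arc. Unless P = NP, it survives neither a second such arc nor a second component attached by arbitrarily many arcs.

The hard trees show that the difficulty does not depend on a choice of routes. Every traveler passes the same two one-way edges, and a single corridor of limited capacity does the computation. The results also separate the movement models. Nebel (2023) showed that plans of polynomial length suffice whether or not swaps are allowed. For a fixed number of components, at least two, that same choice decides between polynomial time and NP-completeness.

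Two cases remain open. Theorem 13 uses many arcs, and we do not know the swap-free complexity for two components joined by a bounded number of arcs, even two. Theorem 11 uses the middle entrance of $B$ to leave the order of some pairs free. If $B$ is entered at an end, the tree becomes a subdivided star with four legs, and our reduction no longer applies. That case contains the problem of sorting a permutation with two communicating stacks of bounded height.
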